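# Piecewise Stationary Bandits under Risk Criteria: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatt, Fang and Li (2023) bound the regret of RS-SCB, a restarting index policy for heavy-tailed, piecewise stationary bandits under general risk criteria. Their proof combines false alarm and delay probabilities with a renewal recursion. This note has three parts. (i) We arrange the rewards so that the detector is correct on a single event that does not depend on the run of the algorithm. (ii) We obtain the regret bound by counting rounds, with no conditioning on detection times, no recursion and no loss in the constants. (iii) We show that the printed statement needs two corrections: a minimum regime length, which the original proof uses implicitly, and a consistent rounding of the exploration period. Without either one it is false.

## 1 INTRODUCTION

A common way to handle a bandit whose reward distributions change is to run an index policy, sample every arm periodically, and erase the history whenever a detector raises an alarm. Bhatt, Fang and Li (2023), henceforth BFL, developed this design for heavy-tailed rewards and general risk functions. Their main result, Theorem 1, bounds the pseudo regret of the resulting algorithm, RS-SCB.

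Such algorithms are awkward to analyze because the restart times are random, and because the detector and the index share their data. The usual remedy is to condition on successive correct detections. Our purpose is to avoid that step.

**Motivating Example:** Suppose the first $n$ rewards of the best arm are misleadingly low. For a plain index policy this error may persist for a long time, so the standard analysis sums over both $n$ and the round $t$. If every arm is pulled once in $P$ rounds, that estimate is replaced within $P$ rounds. The expected damage is then at most $P\sum_n \mathbb P(\text{estimate } n \text{ is inaccurate})$, a single convergent series.

### 1.1 MAIN CONTRIBUTIONS

1. We give each arm two stacks of rewards per regime, one read before the restart and one after it. The data after a restart are then a prefix of a fixed i.i.d. sequence, whenever the restart occurs. Absence of false alarms and bounded delay become deterministic consequences of one union bound.

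2. We prove the regret bound by sorting rounds into four classes. The argument of the example replaces the double union bound of the UCB analysis and covers every index parameter $\vartheta>2$. No result of BFL and no other regret bound is used.

3. We show by explicit examples that the two corrections are needed. The minimum regime length that we assume cannot be reduced by more than an absolute constant factor.

### 1.2 LITERATURE

The closest work is BFL, whose proof follows the analysis of M-UCB by Cao et al. (2019). That analysis joins four lemmas, on stationary regret, false alarms, successful detection and conditional delay, by a renewal argument. Besson et al. (2022) work on the event that all changes are detected promptly, and Li et al. (2026) use a recursion with conditional detection probabilities. The modular analysis of Huang et al. (2025) requires hiding the forced samples from the index policy, which RS-SCB does not do. Genalti et al. (2025) treat heavy tails with a different detector. A minimum regime length is standard in this literature, and ours is essentially Assumption 1(a) of Cao et al. (2019).

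Several ingredients are known. Reward stacks are described in Lattimore and Szepesvári (2020, Section 4.6). The comparison of two indices is from Auer et al. (2002), and the reduction from risk to pull counts is from Cassel et al. (2018) and BFL. Grouping rounds by the sample count of the best arm appears in Agrawal and Goyal (2012). A single event controlling all stationary windows is used, for example, by Zhang et al. (2026). Our first counterexample is related to the belief inertia of Mendelson and Tadmor (2025) and the endogenous confounding of Gafni et al. (2026). What we add is the choice of two stacks per regime and the count that it permits.

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms and $T\ge2$ rounds. Rewards are independent across arms and rounds.

### 2.1 BANDIT MODEL

Let $0=\delta_0<\dots<\delta_M=T$. Regime $i$ consists of rounds $\delta_{i-1}+1,\dots,\delta_i$, in which arm $k$ has distribution $F_k^i$. At least one arm changes between consecutive regimes. Distributions lie in a space with seminorm $\|\cdot\|$, on which a real risk function $U$ is defined. Write $\mu_k^i=U(F_k^i)$.

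Heavy tails are handled by truncation at deterministic levels $b_1,b_2,\dots$, as in Bubeck et al. (2013). The index truncates its $s$-th sample at $b_s$. The detector truncates all samples in a block of length $w$ at $b_w$. For $n$ i.i.d. samples from $F$, under either scheme, let $\mathcal E_n$ be the truncated empirical distribution and $F_n^{\rm tr}$ its expectation.

**Assumption 1 (Stability).** *There are positive functions $\psi_1,\psi_2,\psi_3$ such that, for every $F=F_k^i$, both schemes and all $x>0$,*

$$\|F_n^{\rm tr}-F\|\le\psi_1(n),\qquad \mathbb P\big(\|\mathcal E_n-F_n^{\rm tr}\|\ge x\big)\le\exp\Big\{-\frac{nx^2/2}{\psi_2(n)+\psi_3(n)x/3}\Big\}.$$

BFL take $\psi_1,\psi_2,\psi_3$ proportional to $n^{-\epsilon/(1+\epsilon)}$, $n^{(1-\epsilon)/(1+\epsilon)}$ and $n^{1/(1+\epsilon)}$, where $1+\epsilon$ is the order of the finite moment. We only use

$$\psi_1(n)\to0,\qquad \big(\psi_2(n)+\psi_3(n)\big)\frac{\log n}{n}\to0. \tag{1}$$

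Section 8 covers arbitrary $\psi_j$, under the condition that BFL's own calculations use.

**Assumption 2 (Regularity).** *Let $\Psi(x)=q_1(x+x^{q_2})$, with $q_1>0$ and $q_2\ge1$. Then $|U(F)-U(F')|\le\Psi(\|F-F'\|)$ for every mixture $F$ of the $F_k^i$ and every $F'$.*

**Assumption 3 (Detectability).** *There is $\chi>0$ such that $|\mu_k^i-\mu_k^{i+1}|>\chi$ whenever $F_k^i\ne F_k^{i+1}$.*

These are BFL's Assumptions 1, 2 and 4. We omit quasi-convexity of $U$, which the proof does not need.

### 2.2 OBJECTIVE VIA REGRET

In regime $i$ the oracle $\pi^*$ plays an arm $k_i^*$ that maximizes $\mu_k^i$. Let $\mathcal F^\pi$ be the average, over the $T$ rounds, of the distributions played by a policy $\pi$. The pseudo regret is

$$\mathcal R(T)=\mathbb E\big|U(\mathcal F^{\pi^*})-U(\mathcal F^{\pi})\big|.$$

Put $\Delta_{i,k}=\mu^i_{k_i^*}-\mu_k^i$, $\Delta_k=\max_i\Delta_{i,k}$ and $\Delta_{\max}=\max_k\Delta_k$. Let $D$ be the diameter of the set $\{F_k^i\}$, and let $G=q_1(1+D^{q_2-1})$. The gap ratio $\rho$, taken to be finite, is the least number such that $\|F^i_{k_i^*}-F_k^i\|\le\rho\Delta_k$ for all $i,k$.

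## 3 CHANGE DETECTION FOR HEAVY TAILS

The *score* of a block of $w$ rewards is its truncated empirical risk $U(\mathcal E_w)$. The detector splits $2w$ rewards into two consecutive blocks and raises an alarm if their scores differ by more than $\beta$. The tuning conditions are BFL's (6)–(8):

$$\Psi(\psi_1(w))\le\frac\chi4,\qquad \frac{w}{\max\{q_1^2\psi_2(w),\,q_1\psi_3(w)\}}\ge C\log T,\qquad 0<\beta\le\frac\chi2. \tag{2}$$

As in BFL, $C$ is a sufficiently large constant. Here it depends only on $\beta,q_1,q_2$, the functions $\psi_j$ and the index parameter $\vartheta$ introduced below. Since $T\ge2$, enlarging $C$ excludes any given finite set of values of $w$. We may therefore assume that $w$ exceeds any constant determined by these quantities.

**Proposition 1 (Accuracy of Scores).** *Suppose Assumptions 1–3, (1) and (2) hold. There are intervals $J_k^i$ of length at most $\beta$ with the following properties.*

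*(i) The score of $w$ i.i.d. samples from $F_k^i$ lies outside $J_k^i$ with probability at most $T^{-2}$.*

*(ii) If $F_k^i\neq F_k^{i+1}$, the distance between $J_k^i$ and $J_k^{i+1}$ exceeds $\beta$.*

All proofs are in Section 7.

## 4 ALGORITHM FOR REGRET MINIMIZATION

Fix $\vartheta>2$. BFL's confidence radius is

$$r(n,t)=\Psi(\psi_1(n))+2q_1\max\{x,x^{q_2}\},\qquad x=\frac{\psi_3(n)a}{3}+\sqrt{\psi_2(n)a},\qquad a=\frac{\vartheta\log t}{n}. \tag{3}$$

It is strictly increasing in $t$.

**Algorithm (RS-SCB with integer period $P\ge K$).** Start with empty histories and $\varrho=0$. Let $n_k$ denote the current length of the history of arm $k$. In round $t$:

1. If $t-\varrho\equiv k \pmod P$ for some $k\in\{1,\dots,K\}$, pull arm $k$. This is a *forced round*.
2. Otherwise pull an arm maximizing $U(\mathcal E_{n_k})+r(n_k,t)$, where $\mathcal E_{n_k}$ is computed from the history of arm $k$. This is an *index round*.
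3. Store the reward. Run the detector on the last $2w$ rewards of each arm with $n_k>2w$. If there is an alarm, *reset*: erase all histories and set $\varrho=t$.

For an exploration parameter $\zeta\in(0,1]$, BFL use $P=\lceil K/\zeta\rceil$ in their analysis and $P=\lfloor K/\zeta\rfloor$ in their pseudocode. We allow every $P$.

In an index round, $1\le n_k<t$ for all $k$. The schedule also has the following property.

> **(F)** Any $P$ consecutive rounds played with the same $\varrho$ contain exactly one forced pull of each arm.

The detector needs a full block on each side of a change. The next assumption guarantees this. It is missing from BFL's statement, and Section 5 shows that it cannot be dropped.

**Assumption 4 (Spacing).** *Every regime except the last has at least $(2w+1)P$ rounds.*

### 4.1 DISCUSSION & ANALYSIS

Call a round of regime $i$ *fresh* if it begins with $\varrho\ge\delta_{i-1}$, and *stale* otherwise. Within a regime the stale rounds come first, and every round after a reset is fresh. All rounds of regime 1 are fresh.

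Before play, draw for each pair $(i,k)$ a *fresh stack* and a *stale stack*, each holding $T$ samples from $F_k^i$, with all entries independent. A pull of arm $k$ in regime $i$ reads the next unread entry of the stack that matches the type of the round. The past determines which entry is read, and that entry has not been seen. Given the past, it therefore has distribution $F_k^i$, so this construction reproduces the law of the actions and rewards.

Let $\mathcal G$ be the event that, for all $(i,k)$, every block of $w$ consecutive entries in either stack has its score in $J_k^i$. There are at most $2MKT$ blocks, so Proposition 1 gives

$$\mathbb P(\mathcal G^c)\le 2MK/T. \tag{4}$$

Call the length-$n$ prefix of the fresh stack $(i,k)$ *accurate* if $|U(\mathcal E_n)-\mu_k^i|\le r(n,n)$, with the truncation used by the index. Let $B_{i,k}$ be the number of inaccurate prefixes of that stack. Both $\mathcal G$ and $B_{i,k}$ are determined before the first round.

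### 4.2 PROPERTIES & MAIN RESULTS

Throughout this subsection, Assumptions 1–4, (1) and (2) are in force.

**Proposition 2 (False Alarms and Delay).** *On $\mathcal G$ the following hold.*

*(i) No fresh round ends in a reset. In a fresh round of regime $i$, the history of each arm $k$ is a prefix of the fresh stack $(i,k)$.*

*(ii) Each regime has at most $wP$ stale rounds.*

**Proposition 3 (Accuracy of the Index).** *There is a finite $z$, depending only on $\vartheta,q_1,q_2$ and the $\psi_j$, such that $\mathbb E B_{i,k}\le z$ for all $i,k$.*

For $k\ne k_i^*$, let $u_{i,k}$ be the least positive integer such that

$$2r(n,T)\le\Delta_{i,k}\quad\text{for all } n\ge u_{i,k}, \tag{5}$$

or $\infty$ if there is none. This is BFL's condition (10). Let $u_k$ be the maximum of $u_{i,k}$ over the regimes with $k\ne k_i^*$. Terms with $\Delta_k=0$ are read as zero.

**Theorem 1 (Pseudo Regret of RS-SCB).** *For every period $P\ge K$,*

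$$\mathcal R(T)\le\frac{\rho GM}{T}\Big(\sum_k u_k\Delta_k+\frac43\,wP\Delta_{\max}\Big)+\frac{\rho G}{P}\sum_k\Delta_k. \tag{6}$$

**Corollary 1 (BFL's Theorem 1).** *Let $\zeta\in(0,1]$ and $P=\lceil K/\zeta\rceil$. Then*

$$\mathcal R(T)\le\frac{\rho GM}{T}\Big(\sum_k (u_k+2)\Delta_k+\frac{2wK}{\zeta}\Delta_{\max}\Big)+\frac{\rho G\zeta}{K}\sum_k\Delta_k. \tag{7}$$

*The same bound holds for $P=\lfloor K/\zeta\rfloor$ if $\zeta\le\sqrt{MwK/T}$. In both cases $u_k+2$ may be replaced by $u_k$.*

The right side of (7) is exactly that of BFL's (11), with their terms $\mathcal C_1,\mathcal C_2,\mathcal C_3$ written out. For their tuning $\zeta=\sqrt{MwK/T}\le 1$, either rounding gives

$$\mathcal R(T)\le\frac{\rho GM}{T}\sum_k u_k\Delta_k+3\rho G\Delta_{\max}\sqrt{\frac{MwK}{T}}.$$

## 5 COUNTEREXAMPLES

Both examples have $K=2$ and deterministic rewards in $[0,1]$. Let $U$ be the mean, $\|F\|=|U(F)|$, $q_1=1/2$ and $q_2=1$, so that $\rho=G=1$. Take

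$$b_n=\sqrt n,\qquad (\psi_1,\psi_2,\psi_3)(n)=(n^{-1/2},\,1,\,n^{1/2}),\qquad \chi=\tfrac12,\qquad \beta=\tfrac14.$$

Truncation has no effect, and Assumptions 1 and 2 and (1) hold. Also $r(n,T)=O(\log T/\sqrt n)$, so $u_k=O(\log^2T)$ when the gaps are fixed and positive.

### 5.1 THE BOUND FAILS WITHOUT SPACING

Let $\Delta=10^{-5}$, $\zeta=1/10$ and $P=20$. For a large integer $m$, put $w=4m$ and $T=m/(8\Delta)$. The two arms pay $(1-\Delta,\,1)$ in the first $m$ rounds and $(\Delta,\,0)$ afterwards. Thus $M=2$, $\Delta_1=\Delta_2=\Delta$, and Assumption 3 holds. For any fixed $C$, (2) holds once $m$ is large.

Two scores of the same arm differ by at most $m/w=\beta$, so there is never a reset. In the first regime the index can select arm 1 only while $r(n_1,T)\ge\Delta$. Arm 1 therefore receives at most $m/20+O(\log^2m)\le m/4$ pulls there, and arm 2 receives at least $3m/4$.

From then on, the index of arm 2 is at least $(3m/4)/T=6\Delta$. Once $n_1\ge T/2$, the index of arm 1 is at most

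$$\Delta+\frac{m/4}{T/2}+o(1)=5\Delta+o(1),$$

and arm 1 receives only forced pulls. It is thus pulled at most $T/2+T/20$ times in all. Hence

$$\mathcal R(T)\ge(0.45-m/T)\Delta\ge0.44\,\Delta.$$

The right side of (7), however, equals $(320\,m/T+0.1+o(1))\Delta=(0.1256+o(1))\Delta$.

So (7) is false without a spacing condition, however large $C$ is. The first regime here has length $wP/80$, so $(2w+1)P$ cannot be replaced by $wP/80$ in Assumption 4.

### 5.2 THE ROUNDING MATTERS

Let $M=1$, with rewards $(1,0)$. Take $\zeta=4/7$, $w=\lceil\sqrt T\rceil$ and $P=\lfloor K/\zeta\rfloor=3$. As $T\to\infty$, forced pulls alone give $\mathcal R(T)\ge1/3-o(1)$, while the right side of (7) tends to $2/7$. For general $\zeta$ one must therefore round up, or keep $1/P$ in the last term as in (6).

## 6 CONCLUSION & FUTURE WORK

With the necessary corrections, the regret bound for RS-SCB follows from two direct uses of the stability assumption, a deterministic statement about resets, and a count of rounds. The count uses the deterministic exploration schedule through (F). It would be interesting to find an equally short argument for randomized or diminishing exploration.

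## References

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. In *COLT*, 2012.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 23(77):1–40, 2022.

S. Bhatt, G. Fang, and P. Li. Piecewise stationary bandits under risk criteria. In *AISTATS*, PMLR 206:4313–4335, 2023.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 59(11):7711–7717, 2013.

Y. Cao, Z. Wen, B. Kveton, and Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. In *AISTATS*, pages 418–427, 2019.

A. Cassel, S. Mannor, and A. Zeevi. A general approach to multi-armed bandits under risk criteria. In *COLT*, pages 1295–1306, 2018.

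T. Gafni, G. Iyengar, and A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406, 2026.

G. Genalti, S. Bhatt, N. Gatti, and A. M. Metelli. Catoni-style change point detection for regret minimization in non-stationary heavy-tailed bandits. arXiv:2505.20051, 2025.

Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: A modular approach. arXiv:2501.01291, 2025.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

K.-T. Li, C.-C. Lin, P.-C. Hsieh, and Y.-C. Huang. A modularized framework for piecewise-stationary restless bandits. arXiv:2604.10177, 2026.

G. Mendelson and E. Tadmor. Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620, 2025.

Y. Zhang, R. Zhu, and Q. Xie. On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514, 2026.

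# Supplementary Materials

## 7 Proof of Main Results

### 7.1 The Three Propositions

**Proof of Proposition 1.** Take $J_k^i=[\mu_k^i-\beta/2,\ \mu_k^i+\beta/2]$. Across a change, the distance between the intervals exceeds $\chi-\beta\ge\beta$, which proves (ii).

Fix $x>0$ with $\Psi(2x)=\beta/2$. For $C$ large, (1) and (2) give $\psi_1(w)\le x$ and

$$\frac{wx^2/2}{\psi_2(w)+\psi_3(w)x/3}\ \ge\ \frac{x^2/2}{q_1^{-2}+x/(3q_1)}\,C\log T\ \ge\ 2\log T. \tag{8}$$

By Assumption 1, $\|\mathcal E_w-F_k^i\|\le2x$ with probability at least $1-T^{-2}$. Assumption 2 then places the score in $J_k^i$. ∎

**Proof of Proposition 2.** (i) The first fresh round of regime $i$ is round 1 or directly follows a reset, so it begins with empty histories. Until another reset occurs, the history of arm $k$ in this regime is a prefix of its fresh stack. Any two scores that the detector compares then lie in $J_k^i$ and differ by at most $\beta$. So no further reset occurs in the regime.

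(ii) Regime 1 has no stale rounds. Suppose regime $i<M$ has at most $wP$. By Assumption 4 it ends with at least $(w+1)P$ fresh rounds. By (i) and (F), every arm then holds at least $w+1$ entries of its fresh stack.

Let $k$ be an arm that changes at $\delta_i$. If regime $i+1$ had more than $wP$ stale rounds, its first $wP$ rounds would end without a reset and would contain at least $w$ pulls of $k$. After the $w$-th such pull, $n_k>2w$, and the detector compares a block of the fresh stack $(i,k)$ with a block of the stale stack $(i+1,k)$. The scores lie in $J_k^i$ and $J_k^{i+1}$, so there is a reset, a contradiction. ∎

**Proof of Proposition 3.** Let $x_n,a_n$ be the values of $x,a$ in (3) at $t=n$. Then

$$x_n\big(x_n-\psi_3(n)a_n/3\big)\ge\psi_2(n)a_n,\qquad\text{that is,}\qquad x_n^2\ge a_n\big(\psi_2(n)+\psi_3(n)x_n/3\big).$$

By Assumptions 1 and 2, except with probability at most $e^{-na_n/2}=n^{-\vartheta/2}$,

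$$|U(\mathcal E_n)-\mu_k^i|\le\Psi\big(\psi_1(n)+x_n\big).$$

Near zero $\Psi'\le2q_1$, and $\psi_1(n)+x_n\to0$ by (1). So for all $n$ beyond some $n_0$, the right side is at most $\Psi(\psi_1(n))+2q_1x_n\le r(n,n)$. Take $z=n_0+\sum_{n\ge1}n^{-\vartheta/2}$, which is finite because $\vartheta>2$. ∎

### 7.2 Performance of RS-SCB

**Proof of Theorem 1.** Charge $\Delta_k$ for each pull of an arm $k$ other than the oracle's arm, and let $L$ be the total charge. By the triangle inequality, $d=\|\mathcal F^{\pi^*}-\mathcal F^\pi\|$ is at most $D$ and at most $\rho L/T$. Hence $\Psi(d)\le Gd\le \rho GL/T$, and Assumption 2 gives

$$\mathcal R(T)\le\frac{\rho G}{T}\,\mathbb EL. \tag{9}$$

On $\mathcal G$, sort the charged rounds into four classes.

1. *Stale rounds.* Let $S$ be the total number of stale rounds. By Proposition 2(ii), $S\le MwP$.

2. *Fresh forced rounds.* By Proposition 2(i) and (F), arm $k$ has at most $(\delta_i-\delta_{i-1})/P+1$ of these in regime $i$, and so at most $T/P+M$ in all.

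3. *Fresh index rounds in which the histories of the pulled arm $k$ and of $k_i^*$ are both accurate.* Let $n$ and $n^*$ be their lengths. Since $n,n^*<t\le T$ and $r$ is strictly increasing in its second argument,
$$\mu^i_{k_i^*}<\text{index of }k_i^*\le\text{index of }k\le\mu_k^i+2r(n,T).$$
By (5), $1\le n<u_{i,k}$. Each pull increases $n$, so arm $k$ has at most $M(u_k-1)$ such rounds.

4. *Fresh index rounds in which one of these two histories is inaccurate.* An inaccurate prefix of the pulled arm accounts for at most one round, because the pull lengthens it. An inaccurate prefix of $k_i^*$ accounts for at most $P$ rounds, by (F). The class therefore has at most
$$\sum_i\Big(PB_{i,k_i^*}+\sum_{k\ne k_i^*}B_{i,k}\Big)$$
rounds. By Proposition 3 and $K\le P$, this quantity has expectation at most $2MPz$.

Off $\mathcal G$ we use $L\le T\Delta_{\max}$. By (4), this adds at most $2MK\Delta_{\max}\le2MP\Delta_{\max}$ to $\mathbb EL$. Altogether,

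$$\mathbb EL\le\sum_k\Big(Mu_k+\frac TP\Big)\Delta_k+\Big(\mathbb E[S\mathbf 1_{\mathcal G}]+2MP(z+1)\Big)\Delta_{\max}. \tag{10}$$

For $C$ large we have $w\ge6(z+1)$, so the coefficient of $\Delta_{\max}$ is at most $\frac43MwP$. Substituting in (9) proves (6). ∎

**Proof of Corollary 1.** Put $y=K/\zeta\ge2$. If $P=\lceil y\rceil$, then $1/P\le\zeta/K$ and $\frac43P\le\frac43(y+1)\le2y$, so (6) implies the claim.

If $P=\lfloor y\rfloor$ and $\zeta\le\sqrt{MwK/T}$, then $TK\le Mwy^2$. Hence

$$T\Big(\frac1P-\frac1y\Big)\sum_k\Delta_k\le\frac{TK}{Py}\Delta_{\max}\le\frac12Mwy\,\Delta_{\max}.$$

Since $\frac43P+\frac12y\le2y$, the claim again follows from (6). ∎

## 8 Comments on the Assumptions

**Arbitrary rates.** In deriving their (4), (5) and (9), BFL apply the inequality of Assumption 2 with $F$ a truncated distribution $F_n^{\rm tr}$. The proof above avoids this by using (1). If that wider use is granted, (1) can be dropped, as follows.

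In Proposition 3, pass through $F_n^{\rm tr}$ to bound the error by $\Psi(\psi_1(n))+\Psi(x_n)\le r(n,n)$ for every $n$. Thus $n_0=0$.

In Proposition 1, let $\chi'>\chi$ be the smallest change in risk among the arms that change, with $\chi'=\infty$ if $M=1$. Choose $x>0$ with

$$2\Psi(x)<\min\{\beta,\ \chi'-\chi/2-\beta\}.$$

Let $J_k^i$ have center $U((F_k^i)_w^{\rm tr})$ and radius $\Psi(x)$. By (2) the center is within $\chi/4$ of $\mu_k^i$, which gives (ii), and (8) gives (i). The constant $C$ now also depends on the margin $\chi'-\chi/2-\beta$, which exceeds the margin $\chi/2-\beta$ in BFL's detection bound. The rest of the proof is unchanged.

**Spacing.** Assumption 4 is used only to bound $S$, and (10) holds without it. BFL's proof takes for granted that each change is detected within $wP$ rounds with probability at least $1-1/T$, where $P=\lceil K/\zeta\rceil$. Whenever that is true, $\mathbb ES\le M(wP+1)$, and (10) again yields (7). The count therefore covers every instance on which that step of their proof is valid.

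**The threshold $u_{i,k}$.** BFL define $u_{i,k}$ as the least solution of the inequality in (5), writing $\alpha$ for $\vartheta$, and then use the inequality for all larger $n$. For their rates $r(n,T)$ decreases in $n$, so the two definitions agree. If their solution is taken to be real, rounding it up costs at most one, which the term $u_k+2$ in (7) absorbs.
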